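# HOW MUCH CAN THE EMBEDDED CHAIN ACCELERATE THE STOCHASTIC RULER METHOD?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much the modified stochastic ruler method can gain by estimating the optimal solution from the embedded chain of the search instead of from visit counts. We consider finite problems with a unique optimal solution and symmetric neighborhood weights. Estimators must converge on every such problem with the given weights, and speed is measured by the exponent at which the error probability decays per iteration. An estimator of this kind that uses only the embedded chain exists if and only if the neighborhood graph is not bipartite. In that case we find the best possible exponent and attain it on all problems simultaneously by a matrix scaling of the entry counts. This exponent is at most $\min\{(1+\sqrt r)^2,22d\}$ times that of the visit count estimator. Here $r$ is the ratio of the largest to the smallest acceptance probability, and $1/d$ is the smallest positive proposal probability. The first factor is sharp for every $r>1$, and the second is sharp up to its constant. For uniform proposals on complete graphs, the sharp factor is 2.

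## 1 INTRODUCTION

A random search method for discrete stochastic optimization needs a rule for moving among the feasible solutions and a rule for reporting one of them. In the stochastic ruler method of Yan and Mukai (1992), a move is accepted when the candidate passes a growing number of comparisons with a uniform random variable. Alrefaei and Andradóttir (2001) keep the number of comparisons fixed and report the state with the largest normalized visit count.

Alrefaei and Andradóttir (1997, 2005) seek faster convergence by changing only the reporting rule. One of their variants follows Andradóttir (1999) and reports the best sample average. The other discards the holding times and counts entries into each state. They show that the entry count variant converges when candidates are uniform over all other states, and also under a condition involving the unknown objective function. Their predictions about its speed rest on a comparison of stationary probabilities. Wang (2013) studies orders of convergence for the original stochastic ruler method. To our knowledge, the best rate obtainable from the embedded chain has not been determined.

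The embedded chain is a random walk whose steps follow Luce's choice model. Kumar et al. (2015) recover the weights of such a walk from its stationary distribution. Maystre and Grossglauser (2017) show that node counts are sufficient statistics and give a regularized likelihood estimator. They also note an obstruction to identifiability which, for our graphs, is bipartiteness. Qu et al. (2023) connect these estimators with matrix scaling. The idea of scaling the counts thus comes from this literature, which does not treat error exponents for selection or comparisons with visit counts.

We measure speed by the error exponent, as Glynn and Juneja (2004) do in ordinal optimization. Our bounds cover all estimators that see only the embedded chain and converge on every problem with the given neighborhood weights. They do not cover estimators that also see the iteration number or the simulation output, such as the best average variant. Within this class we find the optimal exponent, and we show how far it can exceed the exponent of visit counting. We also show that the existing entry count variant belongs to the class only for uniform proposals on a complete graph with at least three states. There it is optimal in the class and can be almost twice as fast as visit counting, although the stationary probabilities suggest that it should be slower.

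Section 2 describes the method and the rate of visit counting. Section 3 finds the optimal exponent for the embedded chain. Section 4 bounds the acceleration, Section 5 gives matching examples, and Section 6 concludes.

## 2 THE STOCHASTIC RULER METHOD

The problem is to minimize $f(x)=E[H(x)]$ over a set $\mathcal S$ of $n\ge2$ states. Let $\Theta(a,b)$ be uniform on $(a,b)$ and independent of $H(x)$, and let $P(x,a,b)=P\{H(x)\le\Theta(a,b)\}$. The following assumptions are in force throughout. The first two are those of Alrefaei and Andradóttir (1997).

**Assumption 1** *The weights $R'(x,z)$ are nonnegative and symmetric, and $R'(x,x)=0$. The graph with neighborhoods $N(x)=\{z:R'(x,z)>0\}$ is connected.*

**Assumption 2** *For all $x,z\in\mathcal S$, we have $0<P(x,a,b)<1$, and $P(x,a,b)\ge P(z,a,b)$ implies $f(x)\le f(z)$.*

**Assumption 3** *There is exactly one optimal solution $x^*$.*

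Let $D(x)=\sum_zR'(x,z)$ and fix an integer $M\ge1$.

**Algorithm 1**

**Step 0:** *Fix $X_0\in\mathcal S$, and set $k=0$ and $X_0^*=X_0$.*

**Step 1:** *Propose the state $z$ with probability $R'(X_k,z)/D(X_k)$.*

**Step 2:** *Make up to $M$ independent comparisons. Set $X_{k+1}=z$ if $H(z)\le\Theta(a,b)$ holds $M$ times in a row, and set $X_{k+1}=X_k$ otherwise. Increase $k$ by one.*

**Step 3:** *Let $V_k(x)$ count the occurrences of $x$ in $X_0,\dots,X_k$. Let $X_k^*$ maximize $V_k(x)/D(x)$, keeping the previous estimate when possible. Return to Step 1.*

Let $Y_0=X_0,Y_1,\dots$ be the successive states entered, and let $J_k$ be the number of moves in the first $k$ iterations. The sequence $\{Y_j\}$ is the *embedded chain*. Let $U_k(x)$ count the occurrences of $x$ in $Y_0,\dots,Y_{J_k}$.

**Algorithm 2** *Run Algorithm 1 with $U_k$ in place of $V_k$.*

The law of the search depends on the problem only through the acceptance probabilities $p(x)=P(x,a,b)^M$, and $x^*$ is the unique maximizer of $p$. We call a vector in $(0,1)^{\mathcal S}$ with a unique maximizer an *instance*. Every instance arises from a problem satisfying Assumptions 2 and 3: let $H(x)=a$ with probability $p(x)^{1/M}$ and $H(x)=b$ otherwise.

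**Definition 1** *An embedded chain estimator has the form $X_k^*=\varphi(Y_0,\dots,Y_{J_k})$, where $\varphi$ is a function on finite sequences that may depend on $R'$. It is consistent if $X_k^*\to x^*$ almost surely for every instance.*

**Definition 2** *The error exponent of an estimator is $\limsup_k-k^{-1}\log P\{X_k^*\ne x^*\}$. The exponents of Algorithms 1 and 2 are denoted by $\Gamma_1$ and $\Gamma_2$.*

All the estimators that we compare are computed from the same run, so they use the same simulation effort.

Products and quotients of vectors are taken coordinatewise. Define

$$m=Dp,\qquad q=(R'p)/D,\qquad C(x,z)=R'(x,z)p(x)p(z),$$

so that $\sum_zC(x,z)=m(x)q(x)$. The transition matrix of $\{X_k\}$ is given by $T(x,x)=1-q(x)$ and $T(x,z)=C(x,z)/m(x)$ for $z\ne x$. It is reversible, with stationary distribution $\pi\propto m$. Let $\langle v,w\rangle=\sum_xm(x)v(x)w(x)$, let $\|v\|^2=\langle v,v\rangle$, and let

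$$\mathcal E(v)=\|v\|^2-\langle v,Tv\rangle=\tfrac12\sum_{x,z}C(x,z)[v(x)-v(z)]^2.$$

The next lemma collects consequences of the large deviations theory of Donsker and Varadhan (1975).

**Lemma 1** *The upper limit defining $\Gamma_1$ is a limit, and $0<\Gamma_1<\infty$. Moreover:*

1. *There are $y\ne x^*$ and $g\ge0$ such that $\|g\|=1$, $p(y)g(y)^2\ge p(x^*)g(x^*)^2$, and $\mathcal E(g)\le1-e^{-\Gamma_1}$.*
2. *If $v>0$ and $(p\,v\,Tv)(y)\ge(p\,v\,Tv)(x^*)$ for some $y\ne x^*$, then $\Gamma_1\le\mathcal E(v)/\langle v,Tv\rangle$.*
3. *For every $y\ne x^*$, we have $\Gamma_1\le-D(y)p(x^*)\log(1-q(y))/\sum_xm(x)$.*

**Proof.** The empirical distribution of an irreducible finite chain, started at any state, satisfies the large deviations principle with rate function $I(\mu)=\sup_{\xi>0}\sum_x\mu(x)\log[\xi(x)/(\xi T)(x)]$ (Dembo and Zeitouni 1998, Theorem 3.1.6). Substituting $\xi=mv$ and using reversibility gives

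$$I(\mu)=\sup_{v>0}\sum_x\mu(x)\log\frac{v(x)}{Tv(x)}.$$

This function is convex and lower semicontinuous, vanishes at $\pi$, and is at most $-\log(1-q(y))$ at the point mass $1_y$.

Let $O$ be the set of distributions with $\mu(y)/D(y)>\mu(x^*)/D(x^*)$ for some $y$. Algorithm 1 errs if the empirical distribution lies in $O$, and only if it lies in the closure $\bar O$. Mixing a point of $\bar O$ with a small multiple of a suitable $1_y$ shows, by convexity, that $\inf_OI=\min_{\bar O}I$. Hence the limit exists and equals this finite number.

For part 1, take a minimizer $\mu\in\bar O$ and set $g=\sqrt{\mu/m}$. Using $v=g+\eta$ with $\eta\downarrow0$, and then Jensen's inequality, we obtain $\Gamma_1\ge-\log\langle g,Tg\rangle=-\log(1-\mathcal E(g))$. Since $g$ cannot be constant, $\Gamma_1>0$.

For part 2, let $\mu\propto m\,v\,Tv$, which lies in $\bar O$. This distribution is stationary for the kernel $T(x,z)v(z)/Tv(x)$. Jensen's inequality for that kernel gives $\sum\mu\log(Th/Tv)\ge\sum\mu\log(h/v)$ for all $h>0$. Therefore

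$$I(\mu)=\sum\mu\log\frac v{Tv}\le\sum\mu\Big(\frac v{Tv}-1\Big)=\frac{\mathcal E(v)}{\langle v,Tv\rangle}.$$

For part 3, apply convexity to $(1-\beta)\pi+\beta1_y\in\bar O$, where $\beta=\min\{1,D(y)p(x^*)/\sum_xm(x)\}$. ∎

## 3 THE SCALED EMBEDDED CHAIN APPROACH

For a positive vector $\lambda$, let

$$Q_\lambda(x,z)=\frac{R'(x,z)\lambda(z)}{(R'\lambda)(x)}.$$

The embedded chain has transition matrix $Q_p$. Let $F_\lambda$ be the distribution on ordered pairs of neighbors that is proportional to $R'(x,z)\lambda(x)\lambda(z)$. Its marginal $\nu_\lambda$ is the reversible distribution of $Q_\lambda$. Put

$$K(\lambda)=\sum_{x,z}F_\lambda(x,z)\log\frac{Q_\lambda(x,z)}{Q_p(x,z)},$$

and let $\delta(\lambda)$ be the solution $\delta\in[0,\min_xq(x))$ of

$$-\sum_x\nu_\lambda(x)\log\Big(1-\frac\delta{q(x)}\Big)=K(\lambda).\tag{1}$$

The left side increases strictly from $0$ to $\infty$, so $\delta(\lambda)$ is well defined and continuous. It does not change when $\lambda$ is multiplied by a positive constant. Define

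$$\mathcal A=\{\lambda>0:\lambda(y)\ge\lambda(x^*)\text{ for some }y\ne x^*\},$$

$$\delta_E=\inf_{\lambda\in\mathcal A}\delta(\lambda),\qquad\Gamma_E=-\log(1-\delta_E).$$

We often write $\lambda=pw$ and $\bar w=Q_pw$. Then

$$\frac{Q_\lambda(x,z)}{Q_p(x,z)}=\frac{w(z)}{\bar w(x)},\qquad\nu_\lambda\propto mqw\bar w,\qquad K(\lambda)=\sum_x\nu_\lambda(x)\log\frac{w(x)}{\bar w(x)}.\tag{2}$$

Our lower bound uses a change of measure in the manner of Bahadur (1960). Since the estimator does not see the holding times, we may alter them as well.

**Theorem 2**

1. *If the neighborhood graph is bipartite, then no embedded chain estimator is consistent.*
2. *Every consistent embedded chain estimator satisfies $P\{X_k^*\ne x^*\}\ge\exp(-k\Gamma_E-o(k))$ on every instance.*

**Proof.** For part 1, take an instance with distinct coordinates, and multiply it by a small positive constant on the side of the bipartition that contains $x^*$. The result is an instance with a different optimal solution and the same embedded chain.

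For part 2, let $\lambda$ be an instance whose maximizer is not $x^*$, and let $\delta=\delta(\lambda)$. Consider the transition matrix

$$\tilde T(x,x)=\frac{1-q(x)}{1-\delta},\qquad\tilde T(x,z)=\frac{q(x)-\delta}{1-\delta}\,Q_\lambda(x,z)\quad(z\ne x).$$

Under $\tilde T$, the embedded chain has matrix $Q_\lambda$ and $J_k\to\infty$. Consistency at $\lambda$ therefore implies that $X_k^*\ne x^*$ with $\tilde T$-probability tending to one. The log likelihood ratio of $\tilde T$ to $T$ over $k$ iterations is

$$-k\log(1-\delta)+\sum_{i<J_k}\log\left[\Big(1-\frac\delta{q(Y_i)}\Big)\frac{Q_\lambda(Y_i,Y_{i+1})}{Q_p(Y_i,Y_{i+1})}\right].$$

By (1) and the ergodic theorem, the sum is almost surely $o(k)$ under $\tilde T$. Thus, for every $\eta>0$,

$$P\{X_k^*\ne x^*\}\ge(1-o(1))e^{-\eta k}(1-\delta)^k.$$

Positive multiples of such instances $\lambda$ are dense in $\mathcal A$, and the claim follows. ∎

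Part 1 applies, for example, to the path used as the first neighborhood structure in the experiments of Alrefaei and Andradóttir (1997).

Now suppose that the graph is not bipartite. We number our method 4 because Algorithm 3 is the best average variant in that paper.

**Algorithm 4**

**Steps 0–2:** *As in Algorithm 1.*

**Step 3:** *Set $W(x)=2U_k(x)-1\{x=X_0\}-1\{x=X_k\}+D(x)$. Find the positive solution of*

$$\lambda(x)\sum_zR'(x,z)\lambda(z)=W(x),\qquad x\in\mathcal S.\tag{3}$$

*Let $X_k^*$ maximize $\lambda$, breaking ties by a fixed order. Return to Step 1.*

To see that this is well defined, let $G(x,z)$ count the moves from $x$ to $z$ so far, and put $B=G+G^\top+R'$. The row sums of $B$ are $W$. With $\theta=\log\lambda$, equation (3) says that $\theta$ is a critical point of

$$\sum_{x,z}\big[R'(x,z)e^{\theta(x)+\theta(z)}-B(x,z)(\theta(x)+\theta(z))\big].$$

The term of each edge is a strictly convex and coercive function of $\theta(x)+\theta(z)$. On a connected graph with an odd cycle, these edge sums determine $\theta$. Hence there is exactly one critical point. This convex problem need only be solved when an estimate is wanted.

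The next lemma will show that $\Gamma_E>0$. We allow the problem to vary in it for the sake of Section 5.

**Lemma 3** *Consider a sequence of triples $(R',p,\lambda)$ on a fixed graph. Suppose that $\mathcal S_0$ induces a connected nonbipartite subgraph on which $R'$ and $p$ do not vary, and that $Q_p$ converges to a matrix $Q^0$ whose only recurrent class is $\mathcal S_0$. Scale $\lambda=pw$ so that*

$$\sum_{x,z}C(x,z)w(x)w(z)=\sum_{x,z\in\mathcal S_0}C(x,z).$$

*If $K(\lambda)\to0$, then $w\to1$ and $\bar w\to1$ on $\mathcal S_0$, and $C(x,z)w(x)w(z)\to0$ on every edge not contained in $\mathcal S_0$.*

**Proof.** The number $K(\lambda)$ is the relative entropy of $F_\lambda$ with respect to $\nu_\lambda(x)Q_p(x,z)$. By Pinsker's inequality, each limit point $F$ of $F_\lambda$ satisfies $F(x,z)=\nu(x)Q^0(x,z)$, where $\nu$ is the marginal of $F$. Since $F$ is symmetric, $\nu$ is the stationary distribution of $Q^0$. Hence $F$ is proportional to $C$ on $\mathcal S_0\times\mathcal S_0$ and vanishes elsewhere.

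This proves the last assertion and shows that $w(x)w(z)\to1$ on the edges within $\mathcal S_0$. Their edge sums determine $\log w$ on $\mathcal S_0$, so $w\to1$ there. Finally, for $x\in\mathcal S_0$, both $\sum_zC(x,z)w(z)$ and $\sum_zC(x,z)$ tend to $\sum_{z\in\mathcal S_0}C(x,z)$, and their ratio is $\bar w(x)$. ∎

**Theorem 4** *If the neighborhood graph is not bipartite, then on every instance $\Gamma_E>0$, and Algorithm 4 satisfies*

$$P\{X_k^*\ne x^*\}\le c\,(k+2)^{n+1}e^{-k\Gamma_E},\qquad k\ge1,\tag{4}$$

*where $c$ depends only on $R'$ and $p$. Hence Algorithm 4 is consistent, and its exponent $\Gamma_E$ is the largest among consistent embedded chain estimators on every instance.*

**Proof.** If $\delta(\lambda)\to0$ along a sequence in $\mathcal A$, then $K(\lambda)\to0$ by (1). Lemma 3 with $\mathcal S_0=\mathcal S$ gives $\lambda\to p$ after scaling, which is impossible in $\mathcal A$. Thus $\Gamma_E>0$.

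We prove (4) by grouping paths according to their counts, as in Hoeffding (1965). Constants $c$ may change from line to line. Fix an embedded path $\omega=(y_0,\dots,y_j)$ with $j\le k$ on which Algorithm 4 errs. Let $U,G,B,W$ and $\lambda\in\mathcal A$ be the quantities computed from it. Put

$$\ell=\log\frac{Q_\lambda}{Q_p},\qquad L=\sum_{x,z}G(x,z)\ell(x,z),\qquad\Lambda(x)=-\log\Big(1-\frac{\delta_E}{q(x)}\Big).$$

Both marginals of $B$ equal $W$, and $\nu_\lambda\propto W$ by (3). Equations (1) and (2), together with $\delta(\lambda)\ge\delta_E$, give

$$\sum_{x,z}B(x,z)\ell(x,z)=K(\lambda)\sum_xW(x)\ge\sum_xW(x)\Lambda(x)\ge2\sum_xU(x)\Lambda(x)-c.$$

By reversibility of $Q_\lambda$ and $Q_p$,

$$\sum_{x,z}G(z,x)\ell(x,z)=L+\log\frac{W(y_0)\nu_p(y_j)}{W(y_j)\nu_p(y_0)}\le L+\log(k+1)+c.$$

Also $\sum R'\ell\le c$, because $\ell\le-\log Q_p$. Since $B=G+G^\top+R'$, we conclude that

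$$L\ge\sum_xU(x)\Lambda(x)-\tfrac12\log(k+1)-c.\tag{5}$$

Given the embedded chain, the holding times $\tau_i$ are independent and geometric, with $E[(1-\delta_E)^{-\tau_i}]=e^{\Lambda(y_i)}$. The event $J_k=j$ requires $\tau_0+\dots+\tau_j>k$. Write $Q_\lambda(\omega)$ for the probability of $\omega$ under $Q_\lambda$. Markov's inequality and (5) yield

$$P\{(Y_0,\dots,Y_{J_k})=\omega\}\le Q_\lambda(\omega)e^{-L}(1-\delta_E)^ke^{\sum_xU(x)\Lambda(x)}\le c\sqrt{k+1}\,e^{-k\Gamma_E}Q_\lambda(\omega).$$

Paths with the same $U$ and the same endpoint have the same length and the same $\lambda$, so their values of $Q_\lambda(\omega)$ sum to at most one. There are at most $n(k+2)^n$ such groups, which proves (4). The Borel–Cantelli lemma and Theorem 2 give the remaining claims. ∎

## 4 LIMITS ON THE ACCELERATION

By Theorems 2 and 4, the largest acceleration available from a consistent embedded chain estimator is $\Gamma_E/\Gamma_1$. We bound this ratio with test functions. Let $p_1>p_2$ be the two largest coordinates of $p$.

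**Lemma 5** *The inequality $\delta_E\|w\|^2\le\mathcal E(w)$ holds for $w\ge0$ in each of the following cases:*

(a) *$p(y)w(y)\ge p(x^*)w(x^*)$ for some $y\ne x^*$;*

(b) *$w$ vanishes on $N(y)\cup\{y\}$ for some $y\ne x^*$;*

(c) *$w$ vanishes outside $\{x^*\}$.*

*Moreover, $\delta_E<\min\{p_2,0.4\}$.*

**Proof.** If $pw\in\mathcal A$, then (1) and (2) imply

$$0\le\sum_xm(x)q(x)w(x)\bar w(x)\log\frac{(1-\delta_E/q(x))\,w(x)}{\bar w(x)}.\tag{6}$$

Since $\log t\le t-1$, the term of $x$ is at most

$$m(x)q(x)w(x)[w(x)-\bar w(x)]-\delta_Em(x)w(x)^2.\tag{7}$$

These expressions sum to $\mathcal E(w)-\delta_E\|w\|^2$. Applying this to $w+\eta/p$ and letting $\eta\downarrow0$ proves (a).

For (b), let $w_\eta=w+\eta$ away from $y$, and give $w_\eta(y)$ a fixed value so large that $pw_\eta\in\mathcal A$ for $0<\eta<1$. Since $\bar w_\eta(y)=\eta$, the term of $y$ in (6) tends to zero with $\eta$. Bound the other terms by (7). For $x\in N(y)$ the bound tends to zero, and for the remaining states it tends to its value at $w$. This proves (b).

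Case (c) and the bound $\delta_E<p_2$ follow from $\delta_E<q(x^*)\le p_2$. Finally, apply (a) with $w(x^*)=p_2/p_1$ and $w=1$ elsewhere. Since $\|w\|^2\ge\sum_zC(z,x^*)$, we get $\delta_E\le(1-p_2/p_1)^2\le(1-p_2)^2$. This is below $0.4$ when $p_2>0.4$. ∎

Define

$$r=\frac{\max_xp(x)}{\min_xp(x)},\qquad d=\max_{x\in\mathcal S,\;z\in N(x)}\frac{D(x)}{R'(x,z)}.$$

When all edges have equal weight, $d$ is the size of the largest neighborhood.

**Theorem 6** *For every nonbipartite neighborhood structure and every instance,*

$$\Gamma_E\le\min\{(1+\sqrt r)^2,\;22d\}\,\Gamma_1.$$

**Proof.** Take $g$ and $y$ from part 1 of Lemma 1. Let $\alpha=g(x^*)$ and $\rho=\sqrt{p(x^*)/p(y)}$, so that $1<\rho\le\sqrt r$ and $g(y)\ge\rho\alpha$. If $\alpha=0$, then Lemma 5(a) applied to $g$ gives $\Gamma_E\le\Gamma_1$. Assume therefore that $\alpha>0$.

First let $w=g+\rho(g-\alpha)^+$. Then $w(y)\ge\rho^2\alpha=\rho^2w(x^*)$, so Lemma 5(a) applies. Also $w\ge g$ and $\mathcal E(w)\le(1+\rho)^2\mathcal E(g)$. Hence

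$$e^{\Gamma_E}-1=\frac{\delta_E}{1-\delta_E}\le\frac{\mathcal E(w)}{\langle w,Tw\rangle}\le(1+\rho)^2\frac{\mathcal E(g)}{\langle g,Tg\rangle}\le(1+\rho)^2(e^{\Gamma_1}-1).$$

Bernoulli's inequality now gives

$$\Gamma_E\le(1+\rho)^2\Gamma_1,\tag{8}$$

which proves the first bound.

The graph contains a cycle, so $d\ge2$ and $(3+2\sqrt d)^2\le17d$. Thus (8) also proves the second bound when $\rho\le2+2\sqrt d$. Suppose that $\rho>2+2\sqrt d$, and let

$$\psi=\frac{\alpha\,(g(y)-g)^+}{g(y)-\alpha}.$$

Then $\psi(x^*)=\alpha$, $\psi(y)=0$, and $\mathcal E(\psi)\le\mathcal E(g)/(\rho-1)^2$. For $z\in N(y)$,

$$m(z)q(z)\le D(z)p(z)p(x^*)\le d\rho^2C(z,y).$$

Since $\psi\ge0$, every set $\mathcal N\subseteq N(y)$ therefore satisfies

$$\mathcal E(\psi1_{\mathcal N})\le\sum_{z\in N(y)}m(z)q(z)\psi(z)^2\le d\rho^2\mathcal E(\psi).$$

Put $v=\psi1_{\{x^*\}}$ if $x^*\in N(y)$, and put $v=\psi-\psi1_{N(y)}$ otherwise. Because $\sqrt{\mathcal E}$ is a seminorm, in both cases

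$$\sqrt{\mathcal E(v)}\le\frac{1+\rho\sqrt d}{\rho-1}\sqrt{\mathcal E(g)}\le(1+\sqrt d)\sqrt{\mathcal E(g)}.$$

The function $v$ falls under case (c) or (b) of Lemma 5. The function $|g-v|$ vanishes at $x^*$, so it falls under case (a). Taking absolute values does not increase $\mathcal E$, and hence

$$\sqrt{\delta_E}\le\sqrt{\delta_E}\,(\|g-v\|+\|v\|)\le\sqrt{\mathcal E(g-v)}+\sqrt{\mathcal E(v)}\le(3+2\sqrt d)\sqrt{\mathcal E(g)}.$$

Thus $\delta_E\le17d\,\Gamma_1$. Since $\delta_E<0.4$, we have $\Gamma_E\le1.28\,\delta_E\le22d\,\Gamma_1$. ∎

The first bound tends to 4 as the acceptance probabilities approach one another in ratio. The second shows that, on a fixed neighborhood structure, no choice of $M$ or of the problem produces an unbounded acceleration.

We next consider Algorithm 2. Call the structure *uniform complete* if $n\ge3$ and $R'$ is constant off the diagonal. Convergence for this structure is due to Alrefaei and Andradóttir (1997, Theorem 1). We show that their hypothesis is necessary, and we identify the rate.

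**Theorem 7** *Algorithm 2 is consistent if and only if the structure is uniform complete. In that case*

$$\Gamma_2=\Gamma_E<2\Gamma_1$$

*on every instance, and for each fixed problem and ruler, $\Gamma_2/\Gamma_1\to0$ at least geometrically as $M\to\infty$.*

**Proof.** Suppose that Algorithm 2 is consistent. Then $n\ge3$ by Theorem 2. The vector $U_k/(J_kD)$ converges almost surely to a positive multiple of $pq$, so $x^*$ must maximize $pq$ for every instance. By continuity, for any $p\in(0,1)^{\mathcal S}$, all maximizers of $p$ have the same value of $q$. Taking $p(z)=1/4$ and $p=1/2$ elsewhere shows that $R'(x,z)/D(x)$ has one value $c(z)$ for all $x\ne z$. Since $\sum_{z\ne x}c(z)=1$ for every $x$, the function $c$ is constant. By symmetry, $R'$ is then constant off the diagonal.

Now let the structure be uniform complete. We may take $R'=1$ off the diagonal. If Algorithm 2 errs, then $U_k(y)\ge U_k(x^*)$ for some $y\ne x^*$. Choose such a $y$ and a third state $z$ by a fixed rule based on $U_k$. Add 2 to both $B(y,z)$ and $B(z,y)$, and solve (3) with the new row sums $W$. Then

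$$0\le W(y)-W(x^*)=[\lambda(y)-\lambda(x^*)]\sum_{x\ne y,x^*}\lambda(x),$$

so $\lambda\in\mathcal A$. This bounded addition to $B$ affects only the constants in the proof of Theorem 4. Hence (4) holds for Algorithm 2, which is therefore consistent with $\Gamma_2=\Gamma_E$.

Let $\Delta=(\sqrt{p_1}-\sqrt{p_2})^2$. Take $g$ and $y$ from Lemma 1 and put $\xi=\sqrt p\,g$. In Euclidean terms, $|\xi|^2=1/(n-1)$ and

$$\mathcal E(g)=|\sqrt p|^2|\xi|^2-(\sqrt p\cdot\xi)^2=|\xi|^2\operatorname{dist}(\sqrt p,\mathbb R\xi)^2.$$

The projection of $\sqrt p$ on $\mathbb R\xi$ is a nonnegative multiple of $\xi$. Its $y$ coordinate is thus at least its $x^*$ coordinate, so its squared distance from $\sqrt p$ is at least $\Delta/2$. Therefore

$$\Gamma_1\ge\frac\Delta{2(n-1)}.\tag{9}$$

Next let $h=\sqrt{p_1p_2}$, $s=\sum_xp(x)-p_1-p_2$, and $\sigma=(n-1)\delta_E$. Obtain $\lambda\in\mathcal A$ from $p$ by replacing its two largest coordinates by $h$, and apply (6). By $\log t\le t-1$, the unchanged states contribute at most $s(\Delta-\sigma)$. The two changed states contribute

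$$h(s+h)\log\frac{(s+p_1-\sigma)(s+p_2-\sigma)}{(s+h)^2}\le2h(s+h)\log\frac{s+h+\Delta/2-\sigma}{s+h}\le h(\Delta-2\sigma).$$

Thus $\sigma\le\Delta(s+h)/(s+2h)$. Since $s\le(n-2)h$, this gives $\delta_E\le\Delta/n$. As $\Delta<1$,

$$\Gamma_2\le\frac{\delta_E}{1-\delta_E}\le\frac\Delta{n-\Delta}<\frac\Delta{n-1}\le2\Gamma_1.$$

Finally, Lemma 5 gives $\Gamma_2\le-\log(1-p_2)$. With (9), this shows that $\Gamma_2/\Gamma_1=O(p_2/p_1)$ as $M\to\infty$. The ratio $p_2/p_1$ is the $M$th power of a constant below one. ∎

On other structures, Algorithm 2 converges for some instances and fails for others. Theorem 6 does not limit its speed on the favorable ones.

## 5 EXAMPLES

We now show that the bounds of Section 4 cannot be improved, apart from the constant 22.

**Theorem 8**

1. *For every $r>1$, the supremum of $\Gamma_E/\Gamma_1$ over nonbipartite structures on six states and instances with ratio $r$ is $(1+\sqrt r)^2$.*
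2. *For every integer $d\ge4$, there is a nonbipartite graph with unit weights and maximum degree $d$ on which the supremum of $\Gamma_E/\Gamma_1$ over instances is at least $d-1$.*
3. *For every $r>1$, the supremum of $\Gamma_2/\Gamma_1$ over uniform complete structures and instances with ratio $r$ is 2.*

Only the lower bounds remain to be proved. Let $\Phi(s,t)=s\log(s/t)-s+t\ge0$. By (2), equation (1) for $\lambda=pw$ can be written as

$$\sum_{x,z}C(x,z)w(x)\Phi(w(z),\bar w(x))=-\sum_xm(x)q(x)w(x)\bar w(x)\log\Big(1-\frac{\delta(\lambda)}{q(x)}\Big).\tag{10}$$

**Proof of part 1.** Divide six states into triples $\mathcal S_0$ and $\mathcal S_1$, with $x^*\in\mathcal S_0$. Give weight 1 to the edges within $\mathcal S_0$, weight $A\epsilon$ to the edges within $\mathcal S_1$, and weight $\epsilon$ to all nine edges between them. Fix $0<p_0<1/r$, and let $p(x^*)=rp_0$ and $p=p_0$ elsewhere. Put

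$$Z=2\sum_{x\in\mathcal S_0}p(x),\qquad\kappa=\sum_{x\in\mathcal S_0,\,z\in\mathcal S_1}p(x)p(z).$$

Fix $t>\sqrt r$, and let $v=1$ on $\mathcal S_0$ and $v=t$ on $\mathcal S_1$. Then $Tv=v+O(\epsilon+1/A)$. For all large $A$, part 2 of Lemma 1 gives

$$\limsup_{\epsilon\to0}\Gamma_1/\epsilon\le\kappa(t-1)^2/Z.\tag{11}$$

Fix $0<\theta<\kappa(r-1)^2/Z$. We claim that for all large $A$, we have $\delta_E\ge\theta\epsilon$ for all small $\epsilon$. Suppose not. Then, for arbitrarily large $A$, there is a sequence $\epsilon\to0$ with vectors $\lambda=pw\in\mathcal A$ satisfying $\delta(\lambda)<\theta\epsilon$. Since $q\ge p_0$, equation (1) gives $K(\lambda)\to0$. Lemma 3 applies for each fixed $A$, and it shows that the right side of (10) is $(Z+o(1))\delta(\lambda)$.

Choose one sufficiently small $\epsilon$ for each such $A$. We obtain a sequence along which $A\to\infty$, both $w$ and $\bar w$ tend to 1 on $\mathcal S_0$, and

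$$\limsup\frac1\epsilon\sum_{x,z}C(x,z)w(x)\Phi(w(z),\bar w(x))\le\theta Z.\tag{12}$$

The terms from $\mathcal S_0$ to $\mathcal S_1$ show that $w$ is bounded. Pass to a subsequence on which $w$ and $\bar w$ converge. Since $pw\in\mathcal A$, some $y\in\mathcal S_1$ has $\lim w(y)\ge r$.

Consider any $x\in\mathcal S_1$ with $\lim w(x)>0$. The terms from $x$ to $\mathcal S_0$ force $\lim\bar w(x)>0$. The terms from $x$ to the other two states of $\mathcal S_1$ carry the factor $A$, so $w$ tends to $\lim\bar w(x)$ at both of those states. Apply this observation to $y$ and then to the other two states. It follows that $w$ and $\bar w$ tend to a common value $s\ge r$ throughout $\mathcal S_1$. The edges between the triples then contribute

$$\kappa[\Phi(s,1)+s\Phi(1,s)]=\kappa(s-1)^2>\theta Z$$

to (12), a contradiction.

The claim, (11), and $\Gamma_E\ge\delta_E$ show that the supremum is at least $(r-1)^2/(\sqrt r-1)^2=(1+\sqrt r)^2$. ∎

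**Proof of part 2.** Let $\mathcal S_0$ be a clique of $d-1$ states containing $x^*$. Join a new state $z_0$ to all of $\mathcal S_0$, and join a further state $y$ only to $z_0$. Fix $t>1$ and $0<p_0<1/t$. Let $p(x^*)=tp_0$, let $p=p_0$ on the rest of $\mathcal S_0$, and let $p(y)=p(z_0)=\epsilon$. Then $q(y)=\epsilon$, and $q\ge p_0/2$ elsewhere. Part 3 of Lemma 1 gives

$$\Gamma_1\le-\frac{t\log(1-\epsilon)}{(d-1)^2}.\tag{13}$$

Suppose that $\delta(\lambda)\le\theta\epsilon$ along a sequence $\epsilon\to0$, where $\lambda=pw\in\mathcal A$ and $\theta<1/(d-1)$. Write $\nu=\nu_\lambda$. Equation (1) gives $K(\lambda)\le\nu(y)\log(3/2)+O(\epsilon)$. On the other hand,

$$K(\lambda)=\sum_{x,z}\Phi\big(F_\lambda(x,z),\nu(x)Q_p(x,z)\big).$$

Keep only the term $(z_0,y)$, for which $F_\lambda(z_0,y)=\nu(y)$ and $Q_p(z_0,y)\le\epsilon/p_0$. For a constant $c$, we get

$$\nu(y)\left[\log\frac{p_0\nu(y)}{\epsilon\,\nu(z_0)}-2\right]\le c\epsilon.\tag{14}$$

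Since $\nu(z_0)\le1$, this implies $\nu(y)=O(\epsilon)$, and so $K(\lambda)\to0$.

With the scaling of Lemma 3, $w$ and $\bar w$ tend to 1 on $\mathcal S_0$, and $\lambda(z_0)\to0$. Membership in $\mathcal A$ then forces $y$ to maximize $\lambda$ for small $\epsilon$. Hence $\nu(y)/\nu(z_0)=Q_\lambda(z_0,y)\ge1/d$. Using this in (14) shows that $\nu(y)$ and $\nu(z_0)$ are $o(\epsilon)$. Since $\nu(z_0)\ge F_\lambda(x^*,z_0)$, which has order $\epsilon w(z_0)$, we obtain $w(z_0)\to0$.

The terms from $\mathcal S_0$ to $z_0$ now make the left side of (10) at least $(1+o(1))\epsilon\sum_{\mathcal S_0}p$. The right side is $(d-1)\delta(\lambda)\sum_{\mathcal S_0}p+o(\epsilon)$. This contradicts the choice of $\theta$. Thus $\liminf_{\epsilon\to0}\Gamma_E/\epsilon\ge1/(d-1)$. Combine this with (13) and let $t\downarrow1$. ∎

**Proof of part 3.** Take unit weights, and let $p(x^*)=rp_0$ and $p=p_0$ elsewhere. Put $\rho=\sqrt r$, $\Delta=p_0(\rho-1)^2$, and $\Sigma=\sum_xp(x)$. Fix $y\ne x^*$.

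Let $\hat p$ agree with $p$ except that $\hat p(x^*)=\hat p(y)=\rho p_0$. Let $\hat T$ have the diagonal of $T$ and the off-diagonal entries $\hat T(x,z)=\hat p(z)/(n-1)$. Then

$$P\{U_k(y)\ge U_k(x^*)\}\le E\big[\rho^{U_k(y)-U_k(x^*)}\big]\le\rho\,(\hat T^k1)(X_0).$$

Fix $0<\sigma<\Delta$ and set $h(x)=1/(\Sigma-\sigma-p(x)+\hat p(x))$. For large $n$, we have $h>0$ and

$$\sum_z\hat p(z)h(z)=\frac{\Sigma-\Delta}{\Sigma-\sigma}+O(n^{-2})<1.$$

Consequently

$$(n-1)(\hat Th-h)=\sum_z\hat p(z)h(z)-1-\sigma h\le-\sigma h.$$

Iterating and summing over $y$ gives $\Gamma_2\ge\sigma/(n-1)$. Hence $\liminf_nn\Gamma_2\ge\Delta$.

Now fix $t>(1+\rho)/2$. Let $v(x^*)=(1+\rho)/(2\rho)$, $v(y)=t$, and $v=1$ elsewhere. Since $q\le rp_0$, we have $Tv\to v$ as $p_0\to0$, uniformly in $n$. For small fixed $p_0$, part 2 of Lemma 1 therefore applies and gives

$$\limsup_nn\Gamma_1\le p_0\big[(\rho-1)^2/4+(t-1)^2\big].$$

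The ratio of $\Delta$ to the right side does not depend on $p_0$, and it tends to 2 as $t\downarrow(1+\rho)/2$. ∎

For uniform complete structures, Proposition 3 of Alrefaei and Andradóttir (1997) shows that $x^*$ has less stationary mass in the embedded chain than in the original chain. The last example shows that this comparison does not determine which algorithm has the larger error exponent.

## 6 CONCLUSION

Under Assumptions 1 through 3, the embedded chain supports consistent estimation exactly on nonbipartite neighborhood graphs. On those graphs, scaling the entry counts gives the best error exponent of any consistent embedded chain estimator on every instance. Its advantage over visit counting is at most a factor of $(1+\sqrt r)^2$, which is sharp, and at most $22d$, which has the correct order. On uniform complete structures the unscaled counts already attain the optimal exponent, and the sharp factor is 2. A consistent reporting rule for the same search can exceed these limits only by using information beyond the embedded chain, such as elapsed time, rejected candidates, or the simulation output.
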